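\documentclass[a4paper,12pt]{amsart}

\usepackage{natbib,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\def\ci{\!\perp\!}
\newcommand{\mo}[1]{\langle #1 \rangle}
\newcommand{\CG}{\mathcal{C}}
\newcommand{\DG}{\mathcal{D}}

\begin{document}

\title[]{The Inclusion Order of Chain Graph Models Is Shellable}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
By the extension of Meek's conjecture to chain graphs \citep{Pena2011}, any two nested LWF chain graph models are joined by a sequence of models that grows by one edge at a time. In this paper, we determine how the different sequences between two models fit together. Specifically, we prove that (i) every interval in the inclusion order of chain graph models is shellable and, thus, Cohen--Macaulay, and (ii) its M\"obius function counts, up to sign, the essentially different ways of obtaining the smaller model by deleting edges from a graph of the larger one. This gives the homotopy type of every interval. It also implies that any sequence can be turned into any other by changing one model at a time. We prove that this last property holds for Bayesian network models too, but that their inclusion order is not Cohen--Macaulay on four or more nodes. So the order of Bayesian network models has holes below the top dimension, and chain graphs fill all of them.
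\end{abstract}

\maketitle

\section{Preliminaries}\label{sec:preliminaries}

This section fixes the notation and states the published results that we rely on. See \citep{Lauritzen1996} for background on graphical models and \citep{Wachs2007} for background on ordered sets. Graphs are over a finite set $V$ unless otherwise stated, and two nodes are joined by at most one edge, directed or undirected. A pair is a set of two nodes, and we refer to an edge by the pair that it joins. Two sets meet if they intersect. We write $G[A]$ for the subgraph of $G$ induced by $A \subseteq V$, and $G-S$ for the result of deleting an edge or a set of edges $S$.

A chain is an ordered partition $C_1, \ldots, C_m$ of $V$ into non-empty blocks. A graph is consistent with it if the undirected edges lie within blocks and the directed edges point from earlier to later blocks. The graphs that are consistent with some chain are the chain graphs (CGs), and those without undirected edges are the directed and acyclic graphs (DAGs). The components of a CG $G$ are the connected components of its undirected part. The set $Pa_G(C)$ of parents of a component $C$ consists of the nodes with a directed edge into $C$. The descendants of a set are the nodes that can be reached from it in zero or more steps, each along an undirected edge or forwards along a directed edge. A set $D$ is \emph{closed} in $G$ if it contains its descendants. In that case, $D$ is a union of components, every edge between $V \setminus D$ and $D$ points into $D$, and $V \setminus D$ is called ancestral.

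The moral graph of $G$ is obtained by joining every two parents of the same component and dropping all the directions. For disjoint sets $X$, $Y$ and $Z$, we write $X \ci_G Y | Z$ if $Z$ separates $X$ from $Y$ in the moral graph of $G[A]$, where $A$ is the smallest ancestral set that contains $X \cup Y \cup Z$. This is equivalent to the criterion based on routes that is used in \citep{Pena2011}, see \citep{StudenyandBouckaert1998}. Let $I(G)$ be the set of these statements. We write $G \leq H$ if $I(H) \subseteq I(G)$. We call $G$ and $H$ equivalent, and write $G \sim H$, if $I(G)=I(H)$. A complex is an induced subgraph $X \rightarrow Z_1 - \ldots - Z_k \leftarrow Y$ with $k \geq 1$, and $Z_1, \ldots, Z_k$ are its inner nodes.

\begin{itemize}
\item[(F1)] Two CGs are equivalent if and only if they have the same adjacencies and the same complexes. Each equivalence class has a \emph{largest} CG, whose directed edges occur with the same direction in every CG of the class \citep{Frydenberg1990}.

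\item[(F2)] $I(G)$ is a graphoid \citep[Lemma 3.1]{StudenyandBouckaert1998}. In particular, $X \ci_G Y | Z \cup W$ and $X \ci_G W | Z \cup Y$ imply $X \ci_G Y | Z$. If $H$ is consistent with $C_1, \ldots, C_m$, then $G \leq H$ if and only if $X \ci_G Y | (C_1 \cup \ldots \cup C_q) \setminus \{X,Y\}$ for all $X$ and $Y$ that are non-adjacent in $H$, where $q$ is the least index such that $X, Y \in C_1 \cup \ldots \cup C_q$ \citep[Theorem 3.34]{Lauritzen1996}. We call these the pairwise statements of $H$ for the chain.

\item[(F3)] $G \leq H$ if and only if there is a sequence of CGs from $G$ to $H$ in which each step adds an edge or passes to an equivalent CG \citep[Theorem 1]{Pena2011}. If $G$ and $H$ are DAGs, then the sequence can be chosen to consist of DAGs \citep[Theorem 4]{Chickering2002}.
\end{itemize}

By (F1), equivalent CGs have equivalent induced subgraphs. Restricting the sequence in (F3) to a subset of the nodes therefore gives the following.

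\begin{itemize}
\item[(F4)] If $G \leq H$ and $A \subseteq V$, then $G[A] \leq H[A]$. If moreover $G[A]$ and $H[A]$ have the same adjacencies, then $G[A] \sim H[A]$.
\end{itemize}

A \emph{model} is an equivalence class of CGs. We write $\mo{G}$ for the class of $G$, and use lower case letters for models. A DAG model is a model that contains a DAG. Let $\CG$ be the set of all the models, ordered by $\leq$, and let $\DG$ be the ordered subset of the DAG models. Both have the model of the empty graph as least element and the model of the complete graphs as greatest element. Let $|g|$ be the number of edges in any CG of $g$. For $g \leq h$, let $E(g,h)$ be the set of pairs that are adjacent in $h$ but not in $g$. We use the same notation for graphs. We call $c$ a \emph{lower cover} of $h$ if $c<h$ and no model lies strictly between them. By (F3), the lower covers of $h$ are the models $\mo{K-e}$, where $K \in h$ and $e$ is an edge of $K$. If both $h$ and the lower cover are DAG models, then $K$ can be taken to be a DAG.

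Let $g<h$ and $r=|h|-|g|$. A \emph{Meek sequence} from $g$ to $h$ is a sequence of models $g=g_0<g_1<\ldots<g_r=h$. By (F3), these are the maximal totally ordered subsets of the interval $[g,h]$. Two Meek sequences differ by a \emph{flip} if they differ in exactly one position. The order complex $\Delta(g,h)$ is the simplicial complex whose faces are the totally ordered subsets of the open interval $(g,h)$. Its maximal faces are the Meek sequences without their ends, so they have dimension $r-2$. The interval is \emph{shellable} if its Meek sequences can be listed as $s_1, \ldots, s_t$ so that, for all $i<j$, some $s_k$ with $k<j$ differs from $s_j$ by a flip and contains $s_i \cap s_j$. The M\"obius function is defined by $\mu(h,h)=1$ and $\sum_{g \leq x \leq h} \mu(x,h)=0$ for $g<h$. If $r \geq 2$ and $[g,h]$ is shellable, then $\Delta(g,h)$ is homotopy equivalent to a wedge of $|\mu(g,h)|$ spheres of dimension $r-2$. The order is \emph{Cohen--Macaulay} if no $\Delta(g,h)$ has non-zero reduced homology below its top dimension, which is the case if every interval is shellable. All these notions apply to $\DG$ as well.

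Finally, a linear order of the lower covers of $h$ is a \emph{recursive coatom ordering} if $|h| \leq 1$ or the following hold for each lower cover $c$ of $h$.

\begin{itemize}
\item[(R1)] The lower covers of $c$ have a recursive coatom ordering in which those that lie below a predecessor of $c$ come first.
\item[(R2)] If $g$ lies below $c$ and below a predecessor of $c$, then $g \leq z$ for some common lower cover $z$ of $c$ and a predecessor of $c$.
\end{itemize}

Here, the predecessors of $c$ are all the lower covers of $h$ that come before $c$ in the linear order.

\begin{itemize}
\item[(F5)] If the lower covers of the greatest element of a finite, bounded and graded ordered set have a recursive coatom ordering, then the dual order is CL-shellable and, thus, every interval is shellable \citep[Theorem 3.2]{BjornerandWachs1983}.
\end{itemize}

\section{Shellability of the Inclusion Order of Chain Graphs}\label{sec:cg}

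\citet{Meek1997} conjectured that any two nested DAG models are joined by a Meek sequence. \citet{Chickering2002} proved it, and \citet{Pena2011} proved it for CGs, which led to the learning algorithm in \citep{Penaetal2014}. In the language of ordered sets, these theorems say that $\DG$ and $\CG$ are graded by the number of edges. They leave open how the different sequences between two models are related. For undirected graphs the answer is trivial, because every interval is a Boolean lattice. In contrast, $\DG$ is not even a lattice \citep{Taebetal2023}, and $g \leq h$ may hold although no DAG of $g$ is a subgraph of a DAG of $h$ \citep{Kockaetal2001}. We know of no earlier work on the topology or the M\"obius function of either order. In this section, we prove that every interval of $\CG$ is shellable (Theorem \ref{the:shellable}) and we compute its homotopy type (Theorem \ref{the:mobius}). The proof is constructive, as it gives an explicit recursive coatom ordering. Section \ref{sec:dag} deals with $\DG$.

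The proof uses two constructions. First, the \emph{shadow} $D_G(e)$ of a pair $e$ in a CG $G$ is the set of descendants of all the components $C$ such that $e \subseteq Pa_G(C)$. The pair need not be an edge, and its shadow is empty if it is not contained in the node set of $G$. Note that $D_G(e)$ is closed in $G$ and does not meet $e$. Second, let $D$ be closed in $G$ and let $K$ be a CG over $V \setminus D$. The \emph{gluing} $K \oplus G$ is the graph over $V$ that has the edges of $K$ and those edges of $G$ that meet $D$. It is a CG in which $D$ is closed.

The idea is to identify each lower cover of $h$ by the deleted edge and its shadow, and to list the lower covers with small shadows first. We begin with some auxiliary results. The first three are elementary consequences of the facts in Section \ref{sec:preliminaries}.

\begin{lem}\label{lem:shadow}
Let $G$ be a CG and $e$ a pair.
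\begin{itemize}
\item[(i)] Let $D$ be closed in $G$ and let $K$ be a CG over $V \setminus D$. If $D_G(e) \subseteq D$ and $D_K(e)=\emptyset$, then $D_{K \oplus G}(e)=D_G(e)$. Both conditions hold if $e$ meets $D$.
\item[(ii)] If $A$ does not meet $D_G(e)$, then $D_K(e)=\emptyset$ for every subgraph $K$ of $G[A]$.
\item[(iii)] If an edge $f$ of $G$ does not meet $D_G(e)$, then $D_{G-f}(e)=D_G(e)$.
\end{itemize}
\end{lem}

\begin{proof}
The components of $K \oplus G$ are those of $K$ and those of $G$ that lie in $D$. The former have the same parents as in $K$, and the latter have the same parents and descendants as in $G$. This proves the first claim in (i). If $e$ meets $D$, then $D_G(e)$ consists of descendants of $D$, and $e$ is not contained in the node set of $K$. This proves the second claim. For (ii), a component of $K$ with both nodes of $e$ as parents would lie in a component of $G$ with the same property and, thus, in $A \cap D_G(e)$. For (iii), apply (i) and (ii) with $D=D_G(e)$ and $K=G[V \setminus D]-f$.
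\end{proof}

Given a pair $e=\{X,Y\}$ and a set $D$ that does not meet it, we say that a CG $G$, or its model, \emph{satisfies} $(e,D)$ if $X \ci_G Y | V \setminus (D \cup e)$.

\begin{lem}\label{lem:label}
Let $G$ and $K$ be CGs such that $G \leq K$.
\begin{itemize}
\item[(i)] If $e$ is not adjacent in $G$, then $D_G(e)$ is the least set $D$ such that $G$ satisfies $(e,D)$. In particular, it depends only on $\mo{G}$.
\item[(ii)] If $e$ is an edge of $K$, then $G \leq K-e$ if and only if $G$ satisfies $(e,D_K(e))$.
\item[(iii)] If $S$ is a set of edges of $K$, then $G \leq K-S$ if and only if $G \leq K-e$ for all $e \in S$.
\end{itemize}
\end{lem}

\begin{proof}
Let $e=\{X,Y\}$. For (i), the set $V \setminus D_G(e)$ is ancestral, and $X$ and $Y$ are not adjacent in the moral graph of the subgraph that it induces. So $G$ satisfies $(e,D_G(e))$. On the other hand, any ancestral set that meets $D_G(e)$ contains a component with $X$ and $Y$ as parents. So no set that meets $D_G(e)$ separates $X$ from $Y$.

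For (ii), note that $K-e$ satisfies $(e,D_K(e))$ by (i) and Lemma \ref{lem:shadow}(iii). This gives the only if part. For the if part, order the components of $K$ as a chain $C_1, \ldots, C_m$ that is consistent with $K$ and in which the components in $D_K(e)$ come last. Let $A_k=C_1 \cup \ldots \cup C_k$, let $A_p=V \setminus D_K(e)$, and let $q \leq p$ be the least index such that $e \subseteq A_q$. We show by downward induction that $X \ci_G Y | A_k \setminus e$ for all $q \leq k \leq p$. The case $k=p$ is the assumption. Assume that the statement holds for some $k>q$. Since $C_k$ is not in $D_K(e)$, one node of $e$, say $X$, is not in $Pa_K(C_k)$. Then, $X \ci_K C_k | A_{k-1} \setminus \{X\}$, and this holds in $G$ too. Thus, $X \ci_G Y | A_{k-1} \setminus e$ by (F2). The statement for $k=q$ is the only pairwise statement of $K-e$ for this chain that is not a pairwise statement of $K$. Therefore, $G \leq K-e$ by (F2).

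For (iii), fix a chain that is consistent with $K$. The pairwise statements of $K-S$ are those of $K$ together with those of the graphs $K-e$ with $e \in S$. The result follows from (F2).
\end{proof}

\begin{lem}\label{lem:gluing}
Let $G \leq H$, and let $D$ be closed in $G$ and in some CG that is equivalent to $H$. If no pair in $E(G,H)$ meets $D$, then $K \oplus G \sim H$ for every CG $K \sim H[V \setminus D]$.
\end{lem}

\begin{proof}
Since equivalent CGs have equivalent induced subgraphs, we may assume that $D$ is closed in $H$. The graphs $K \oplus G$ and $H$ have the same adjacencies, and $D$ is closed in both. So the inner nodes of a complex of either graph are all outside $D$ or all in $D$. In the first case, the whole complex is outside $D$, and it is in both graphs because $K \sim H[V \setminus D]$. In the second case, let $A$ be its node set. Every edge of $H[A]$ meets $D$. Then, $G[A]$ has the same adjacencies as $H[A]$, and $(K \oplus G)[A]=G[A] \sim H[A]$ by (F4). So the complex is again in both graphs. The result follows from (F1).
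\end{proof}

Let $c=\mo{K-e}$ be a lower cover of $h=\mo{K}$. We define its \emph{label} as
\[
(e_c,D_c)=(e,D_K(e)).
\]
The label does not depend on the choice of $K$, because $E(c,h)=\{e\}$ and $D_K(e)=D_{K-e}(e)$, which depends only on $c$ by Lemma \ref{lem:label}(i). Lemma \ref{lem:label}(ii) now says that, for all $g \leq h$,
\begin{equation}\label{eq:label}
g \leq c \text{ if and only if } g \text{ satisfies } (e_c,D_c).
\end{equation}
In particular, different lower covers of $h$ have different labels. For DAG models, the idea of describing a neighbor by a pair and a set of nodes is found in \citep{Chickering2002} and \citep{Studeny2005}.

We say that $K \in h$ \emph{exhibits} $c$ if $c=\mo{K-e_c}$ or, equivalently, if $D_K(e_c)=D_c$. A set $\sigma$ of lower covers of $h$ is \emph{compatible} if a single $K \in h$ exhibits all its members. In that case, the edges $e_c$ with $c \in \sigma$ are distinct and, by Lemma \ref{lem:label}(iii),
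\[
\wedge \sigma = \mo{K-\{e_c : c \in \sigma\}}
\]
is the greatest model that is below $h$ and below all the members of $\sigma$. It has $|h|-|\sigma|$ edges. We write $b \wedge c$ for $\wedge\{b,c\}$. Lemma \ref{lem:compatible} below gives a sufficient condition for compatibility. It rests on the next lemma, which is the step of the proof that needs undirected edges.

\begin{lem}\label{lem:largest}
Let $L$ be the largest CG that is equivalent to a CG $K$. If $D_K(e)=\emptyset$, then $D_L(e)=\emptyset$.
\end{lem}

\begin{proof}
Let $e=\{X,Y\}$ and assume that $D_L(e) \neq \emptyset$. Choose a path $X \rightarrow Z_1 - \ldots - Z_k \leftarrow Y$ in $L$ with $k$ as small as possible. Then, $X, Z_1, \ldots, Z_k$ and $Z_1, \ldots, Z_k, Y$ are induced paths. By (F1), $X \rightarrow Z_1$ and $Z_k \leftarrow Y$ are in $K$. If some $Z_i \rightarrow Z_{i+1}$ were in $K$, then the induced path $Z_i, \ldots, Z_k, Y$ would contain a complex of $K$ whose first edge is undirected in $L$. This contradicts (F1). Likewise, no $Z_i \leftarrow Z_{i+1}$ is in $K$. So $Z_1, \ldots, Z_k$ lie in one component of $K$ and, thus, $D_K(e) \neq \emptyset$.
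\end{proof}

\begin{lem}\label{lem:compatible}
Let $G \leq H$, and let $\sigma$ be a set of lower covers of $\mo{H}$. Assume that, for all $c \in \sigma$, $D_G(e_c)=D_c$ and no pair in $E(G,H)$ meets $D_c$. Then, $\sigma$ is compatible.
\end{lem}

\begin{proof}
For each $c \in \sigma$, let $K_c$ exhibit $c$. The set $D_c$ is closed in $G$ and in $K_c$. So, by Lemma \ref{lem:gluing}, any CG that is equivalent to $H$ remains so when the edges that meet $D_c$ are given the form that they have in $G$. Doing this for each $c$ in turn gives a CG $K \sim H$ that agrees with $G$ on all the edges that meet $D=\cup_{c \in \sigma} D_c$. Then, $D$ is closed in $G$ and in $K$.

Let $L$ be the largest CG that is equivalent to $K[V \setminus D]$. Then, $L \oplus G \sim H$ by Lemma \ref{lem:gluing}. Let $c \in \sigma$. The shadow of $e_c$ in $K_c[V \setminus D]$ is empty by Lemma \ref{lem:shadow}(ii), and this graph is equivalent to $L$. So $D_L(e_c)=\emptyset$ by Lemma \ref{lem:largest}, and $D_{L \oplus G}(e_c)=D_G(e_c)=D_c$ by Lemma \ref{lem:shadow}(i). Therefore, $L \oplus G$ exhibits every member of $\sigma$.
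\end{proof}

Given two lower covers $b$ and $c$ of $h$, we write $b \prec c$ if $\{b,c\}$ is compatible and $e_b$ meets $D_c$. In that case, $D_b \subseteq D_c$ because $D_c$ is closed in a CG that exhibits both, and the inclusion is strict because $e_b$ does not meet $D_b$. A linear order of the lower covers of $h$ is \emph{admissible} if $b$ comes before $c$ whenever $b \prec c$. For instance, any order by increasing $|D_c|$ is admissible.

We call a lower cover $c$ of $h$ \emph{settled} for $g$ if $g \leq c$, no pair in $E(g,h)$ meets $D_c$, and $D_G(e_c)=D_c$ for $G \in g$. The last condition does not depend on the choice of $G$, by Lemma \ref{lem:label}(i).

\begin{lem}\label{lem:settled}
Let $c$ be a lower cover of $h$, and let $g \leq c$. If $c$ is not settled for $g$, then $h$ has a lower cover $b \prec c$ such that $g \leq b$. If moreover $g$, $c$ and $h$ are DAG models, then $b$ can be chosen so that a DAG exhibits both $b$ and $c$.
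\end{lem}

\begin{proof}
Let $K$ exhibit $c$, and let $e=e_c$ and $D=D_c$. By (F3), there are models $c=x_0>x_1>\ldots>x_m=g$, CGs $F_i \in x_i$, and edges $f_i$ such that $x_{i+1}=\mo{F_i-f_i}$ for all $i<m$. We have $D_{F_0}(e)=D$. If $D_{F_i}(e)=D$ and $f_i$ does not meet $D$, then $D_{F_{i+1}}(e)=D$ by Lemmas \ref{lem:shadow}(iii) and \ref{lem:label}(i). Since $E(g,h)=\{e,f_0,\ldots,f_{m-1}\}$ and $c$ is not settled for $g$, some $f_i$ meets $D$. Take the least such $i$.

Then, $D=D_{F_i}(e)$ is closed in $F_i$ and in $K$, and no pair in $E(F_i,K)$ meets it. So $K'=K[V \setminus D] \oplus F_i$ is in $h$ by Lemma \ref{lem:gluing}. By Lemma \ref{lem:shadow}, $D_{K'}(e)=D$ and $D_{K'}(f_i)=D_{F_i}(f_i)$. The first equality says that $K'$ exhibits $c$ and, thus, $b=\mo{K'-f_i} \prec c$. The second says that $b$ has the label that $x_{i+1}$ has as a lower cover of $x_i$. Since $g \leq x_{i+1}$, the model $g$ satisfies this label. So $g \leq b$ by (\ref{eq:label}). For DAG models, $K$ and the $F_i$ can be taken to be DAGs by (F3), and then $K'$ is a DAG.
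\end{proof}

\begin{lem}\label{lem:exchange}
Fix an admissible order of the lower covers of $h$. If $g$ lies below a lower cover $c$ and below a predecessor of $c$, then $c$ has a predecessor $b$ such that $\{b,c\}$ is compatible and $g \leq b \wedge c$.
\end{lem}

\begin{proof}
If $c$ is not settled for $g$, then Lemma \ref{lem:settled} provides $b$. Otherwise, let $b$ be the first lower cover of $h$ such that $g \leq b$. It is a predecessor of $c$, and it is settled for $g$ by Lemma \ref{lem:settled}. Then, $\{b,c\}$ is compatible by Lemma \ref{lem:compatible}.
\end{proof}

Lemma \ref{lem:exchange} gives (R2), and the next lemma will give (R1). Given an admissible order of the lower covers of $h$, let $Link(c)$ be the set of predecessors $b$ of $c$ such that $\{b,c\}$ is compatible. Let $Early(c)$ be the set of lower covers of $c$ that lie below a predecessor of $c$.

\begin{lem}\label{lem:link}
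Fix an admissible order of the lower covers of $h$, and let $c$ be one of them.
\begin{itemize}
\item[(i)] The map $b \mapsto b \wedge c$ is a bijection from $Link(c)$ to $Early(c)$. The label of $b \wedge c$ as a lower cover of $c$ is $(e_b,D_b)$.
\item[(ii)] Let $\sigma \subseteq Link(c)$. Then, $\sigma \cup \{c\}$ is compatible if and only if $\{b \wedge c : b \in \sigma\}$ is a compatible set of lower covers of $c$.
\item[(iii)] $Early(c)$ is an initial segment of an admissible order of the lower covers of $c$.
\end{itemize}
\end{lem}

\begin{proof}
Note first that $e_c$ does not meet $D_b$ for any $b \in Link(c)$. Otherwise, we would have $c \prec b$, although $b$ comes before $c$.

For (i), let $K$ exhibit $b$ and $c$. Then, $K-e_c$ exhibits $b \wedge c$ as a lower cover of $c$, and $D_{K-e_c}(e_b)=D_b$ by Lemma \ref{lem:shadow}(iii). So the map preserves the labels and, thus, it is injective. If $z \in Early(c)$, then $z \leq b \wedge c$ for some $b \in Link(c)$ by Lemma \ref{lem:exchange}. The two models have the same number of edges, so they are equal.

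For (ii), if $K$ exhibits $\sigma \cup \{c\}$, then $K-e_c$ exhibits $b \wedge c$ for all $b \in \sigma$. Conversely, let $F \in c$ exhibit $b \wedge c$ for all $b \in \sigma$. Then, $D_F(e_b)=D_b$ by (i), and $D_F(e_c)=D_c$. The only pair in $E(c,h)$ is $e_c$, which meets none of these sets. So $\sigma \cup \{c\}$ is compatible by Lemma \ref{lem:compatible} with $G=F$.

For (iii), we show that if $z \in Early(c)$ and $z' \prec z$, then $z' \in Early(c)$. Write $z=b \wedge c$ with $b \in Link(c)$. Let $K \in h$ exhibit $b$, and let $F \in c$ exhibit $z$ and $z'$. By (i), $D_F(e_b)=D_b$, and $e_{z'}$ meets this set. The set is closed in $F$ and in $K$, and $e_c$ does not meet it. So $K'=K[V \setminus D_b] \oplus F$ is in $h$ by Lemma \ref{lem:gluing}. By Lemma \ref{lem:shadow}, $D_{K'}(e_b)=D_b$ and $D_{K'}(e_{z'})=D_{z'}$. Then, $b'=\mo{K'-e_{z'}}$ has the same label as $z'$, and $b' \prec b$. So $b'$ is a predecessor of $c$, and $z' \leq b'$ by (\ref{eq:label}). Thus, $z' \in Early(c)$. It follows that we obtain an admissible order by listing first $Early(c)$ and then the other lower covers $z$ of $c$, each group by increasing $|D_z|$.
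\end{proof}

We can now prove the main result of the paper.

\begin{thm}\label{the:shellable}
For every model $h$, every admissible order of the lower covers of $h$ is a recursive coatom ordering. Consequently, every interval of $\CG$ is shellable, $\CG$ is Cohen--Macaulay, and any two Meek sequences between the same two models are connected by flips.
\end{thm}

\begin{proof}
We prove the first claim by induction on $|h|$. It is trivial if $|h| \leq 1$. Otherwise, (R1) follows from Lemma \ref{lem:link}(iii) and the induction hypothesis, and (R2) follows from Lemma \ref{lem:exchange}. Then, every interval is shellable by (F5). Finally, in a shelling, every Meek sequence but the first differs from an earlier one by a flip.
\end{proof}

The theorem has a consequence for local search. For all $|g| \leq k<|h|$, the models in $[g,h]$ with $k$ or $k+1$ edges are connected by single edge additions and deletions. To see it, note that each of them lies on a Meek sequence, and that a flip retains at least one of the two models of a sequence that have $k$ or $k+1$ edges. In particular, a search can move between any two independence maps of $g$ with $k$ edges while visiting only independence maps of $g$ with $k$ or $k+1$ edges.

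It remains to count the spheres. For $g \leq h$, let $N(g,h)$ be the number of compatible sets $\sigma$ of lower covers of $h$ such that $\wedge \sigma=g$. In other words, $N(g,h)$ is the number of CGs $H \in h$ such that $H-E(g,h) \in g$, where two CGs count as one if each deleted edge has the same shadow in both.

\begin{thm}\label{the:mobius}
Let $g \leq h$ and $r=|h|-|g|$. Then, the M\"obius function of $\CG$ is
\[
\mu(g,h)=(-1)^r N(g,h).
\]
If $r \geq 2$, then $\Delta(g,h)$ is homotopy equivalent to a wedge of $N(g,h)$ spheres of dimension $r-2$. In particular, it is contractible if and only if no CG of $g$ is a subgraph of a CG of $h$.
\end{thm}

\begin{proof}
For a set $W$ of lower covers of a model, let $\chi(W)$ be the sum of $(-1)^{|\sigma|}$ over the compatible subsets $\sigma$ of $W$. Note that $\chi(\emptyset)=1$. We prove the following claim by induction on $|h|$: If $T$ is an initial segment of an admissible order of the lower covers of $h$, and $W=\{c \in T : g \leq c\}$ is not empty, then $\chi(W)=0$.

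Group the non-empty compatible subsets of $W$ by their last member $c$. Every predecessor of $c$ is in $T$, and $g \leq b$ if and only if $g \leq b \wedge c$, for all $b \in Link(c)$. So, by Lemma \ref{lem:link}(i) and (ii), the group of $c$ contributes $-\chi(W_c)$, where $W_c=\{z \in Early(c) : g \leq z\}$. If $c$ is the first member of $W$, then $W_c$ is empty and the contribution is $-1$. Otherwise, $W_c$ is not empty by Lemma \ref{lem:exchange}, and the contribution is $0$ by Lemma \ref{lem:link}(iii) and the induction hypothesis. The empty subset contributes $1$, which proves the claim.

Now, let $g<h$ and let $T$ consist of all the lower covers of $h$. Then, $W$ is not empty, and a compatible set $\sigma$ is contained in $W$ if and only if $g \leq \wedge \sigma$. Therefore,
\[
\sum_{g \leq x \leq h} (-1)^{|h|-|x|} N(x,h)=\chi(W)=0.
\]
Since $N(h,h)=1$, this is the recursion that defines $\mu$. The remaining claims follow from Theorem \ref{the:shellable}.
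\end{proof}

As an example, let $|V|=n \geq 2$ and let $g$ and $h$ be the least and the greatest models. The CGs in $h$ correspond to the chains, and the complement of the shadow of $e$ is the smallest union $C_1 \cup \ldots \cup C_q$ that contains $e$. So two chains give the same shadows if and only if they have the same such unions with two or more nodes. Thus, $N(g,h)$ is the number of chains whose first block is not a singleton, namely $a_n-n a_{n-1}$, where $a_n$ is the number of ordered partitions of $n$ elements. For $n=3,4,5$, this gives $4$, $23$ and $166$ spheres, of dimensions $1$, $4$ and $8$.

\section{Restriction to Directed and Acyclic Graphs}\label{sec:dag}

In this section, we show that Meek sequences of DAG models are connected by flips within $\DG$ (Theorem \ref{the:flips}), but that $\DG$ is not Cohen--Macaulay (Theorem \ref{the:hole}). The first result does not follow from Theorem \ref{the:shellable}, because $b \wedge c$ need not be a DAG model when $b$ and $c$ are.

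We need three more published facts. The closure graph $\overline{C}$ of a component $C$ of a CG $G$ is the undirected graph over $C \cup Pa_G(C)$ in which two nodes are adjacent if they are adjacent in $G$ or both are in $Pa_G(C)$. A clique is a maximal complete set.

\begin{itemize}
\item[(F6)] A CG is equivalent to a DAG if and only if all its closure graphs are chordal \citep{Anderssonetal1997}.
\item[(F7)] Deleting an edge from a chordal graph leaves it chordal if and only if the edge lies in only one clique \citep{FrydenbergandLauritzen1989}.
\item[(F8)] Merging two components $C$ and $C'$ of $G$ is called feasible if $P=Pa_G(C') \cap C$ is non-empty and complete, and $X \rightarrow Y$ is in $G$ for all $X \in Pa_G(C') \setminus C$ and $Y \in P$. A CG is the largest in its class if and only if no merging is feasible in it \citep{Studenyetal2009}.
\end{itemize}

A sink of a DAG is a node without outgoing edges. A \emph{common sink} of two DAG models $g \leq h$ is a node that is in no pair of $E(g,h)$, and that is a sink in some DAG of $g$ and in some DAG of $h$.

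\begin{lem}\label{lem:sink}
Let $g<h$ be DAG models. Then, $h$ has a lower cover that is a DAG model and is settled for $g$. If $g$ and $h$ have no common sink, then every such lower cover $c$ has $D_c=\emptyset$ and is exhibited by the largest CG of $h$.
\end{lem}

\begin{proof}
By (F3), $h$ has a lower cover above $g$ that is a DAG model. Apply Lemma \ref{lem:settled} repeatedly. The shadow shrinks at each step, so the process ends with a settled one. Now, let $c$ be any such lower cover, let $K$ be a DAG that exhibits $c$, and let $G \in g$ be a DAG. Then, $K[V \setminus D_c] \oplus G$ is a DAG of $h$ by Lemma \ref{lem:gluing}. If $D_c \neq \emptyset$, then $D_c$ contains a sink of $G$. This is a sink of $K[V \setminus D_c] \oplus G$ too and, thus, a common sink. If $D_c=\emptyset$, then the largest CG of $h$ exhibits $c$ by Lemma \ref{lem:largest}.
\end{proof}

\begin{lem}\label{lem:connected}
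Let $g<h$ be DAG models such that $|h|-|g| \geq 3$. Then, the open interval $(g,h)$ of $\DG$ is connected.
\end{lem}

\begin{proof}
We use induction on $|V|$. There is nothing to prove if $|V| \leq 2$. In this proof, a coatom is a lower cover of $h$ that is a DAG model and lies above $g$, and settled means settled for $g$. Every element of the open interval lies below a coatom. If a coatom $c$ is not settled, then Lemma \ref{lem:settled} gives a coatom $b \prec c$ such that $b \wedge c$ is a DAG model. This model is in the open interval, because $|h|-|g| \geq 3$. So every coatom is connected to a settled one, and it suffices to connect the settled coatoms to each other. There are two cases.

\begin{description}

\item[Case 1] Assume that $g$ and $h$ have a common sink $Z$. Let $G \in g$ be a DAG with $Z$ as a sink, let $H \in h$ be a DAG, and let $A=V \setminus \{Z\}$. For a DAG $F$ over $A$, let $\varphi(\mo{F})=\mo{F \oplus G}$. This map is well defined by Lemma \ref{lem:gluing}, it preserves the order by (F3), and it adds a constant number of edges. It sends $\mo{G[A]}$ to $g$ and, by Lemma \ref{lem:gluing}, $\mo{H[A]}$ to $h$. Moreover, $G[A] \leq H[A]$ by (F4), and the open interval between their models is connected by the induction hypothesis. So it suffices to show that the image of this interval contains every settled coatom $c$.

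Let $K$ be a DAG that exhibits $c$. Applying Lemma \ref{lem:gluing} first to $D_c$ and then to $\{Z\}$ shows that the DAG $K'=K[A \setminus D_c] \oplus G$ is in $h$. It exhibits $c$ by Lemma \ref{lem:shadow}. Since $Z \notin e_c$, we have $c=\varphi(\mo{K'[A]-e_c})$. Finally, $\mo{K'[A]-e_c}$ lies strictly between $\mo{G[A]}$ and $\mo{H[A]}$, by (F4) and by counting edges.

\item[Case 2] Assume that $g$ and $h$ have no common sink. Let $L$ be the largest CG of $h$. Let $M$ be the set of edges $e$ of $L$ such that $D_L(e)=\emptyset$ and $\mo{L-e}$ is a coatom. By Lemma \ref{lem:sink}, every settled coatom is of this form. For $e, e' \in M$, write $e \approx e'$ if $\mo{L-e}$ and $\mo{L-e'}$ are connected in the open interval. We show that this always holds.

Say that an edge of $L$ belongs to a component $C$ if it lies in $C$ or points into $C$. Given a set $S$ of edges of $L$, let $S_C$ be the subset of those that belong to $C$. The graph $\overline{C}-S_C$ consists of the complete graph on $Pa_L(C)$ and the closure graphs of the components of $L-S$ that lie in $C$, attached along complete sets. So, by (F6), $\mo{L-S}$ is a DAG model if and only if $\overline{C}-S_C$ is chordal for every component $C$ of $L$. In particular, by (F7), an edge in $M$ that belongs to $C$ lies in only one clique of $\overline{C}$.

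Let $e, e' \in M$ be distinct. Then, $g<\mo{L-\{e,e'\}}$ by Lemma \ref{lem:label}(iii), so $e \approx e'$ if this is a DAG model. If it is not, then $e$ and $e'$ belong to the same component $C$ and, by (F7), the nodes of $e'$ have two non-adjacent common neighbors in $\overline{C}-e$. These can only be the nodes of $e$. Therefore:

\begin{itemize}
\item[($*$)] If $e, e' \in M$, then $e \approx e'$ unless they are disjoint, belong to the same component $C$, and lie in the same clique $Q$ of $\overline{C}$.
\end{itemize}

Fix such $e$, $e'$, $C$ and $Q$. Consider the sets $S \subseteq M$ such that $e \in S$, all the edges in $S$ belong to $C$ and lie in $Q \setminus e'$, and $\overline{C}-S$ is chordal. Choose a maximal one, and let $F=L-S$. Then, $\mo{F}$ is a DAG model, and $g<\mo{F}$ because $e'$ is an edge of $F$. We proceed in four steps.

\begin{description}

\item[Step 1] We show that $F$ is the largest CG in its class. Let $Y \in e' \cap C$. Both ends of each edge in $S$ are adjacent to $Y$ in $F$. So $F$ has the same components as $L$, with the same parents. A merging that is feasible in $F$ would then be feasible in $L$, and the claim follows from (F8).

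\item[Step 2] We show that $g$ and $\mo{F}$ have no common sink. Assume that $Z$ is one, and let $G \in g$ be a DAG with $Z$ as a sink. By Step 1 and (F1), $F$ has no directed edge out of $Z$.

Suppose that $Z$ is an end of an edge in $S$. If $Z \in Pa_L(C)$, then $Z \rightarrow Y$ is in $F$, which is impossible. So $Z \in C$, and $Z$ is adjacent to both nodes of $e'$ in $F$ and, thus, in $G$. Then, $Z \in D_G(e')$. This contradicts Lemma \ref{lem:label}(i), because $g$ satisfies $(e',\emptyset)$.

So $Z$ is not an end of an edge in $S$. Then, $Z$ is in no pair of $E(g,h)$, and $L$ has no directed edge out of $Z$. Let $H \in h$ be a DAG, and let $H'=H[V \setminus \{Z\}] \oplus G$. These two DAGs have the same adjacencies, and the same complexes among those that avoid $Z$. Neither has a complex with a directed edge out of $Z$, because $Z$ is a sink of $H'$ and the complexes of $H$ are in $L$. Any two non-adjacent nodes that are adjacent to $Z$ form a complex with $Z$ in $H'$ and in $G$ and, by (F4), in $H$ too. So $H' \sim H$ and $Z$ is a common sink of $g$ and $h$, which is a contradiction.

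\item[Step 3] By Steps 1 and 2 and Lemma \ref{lem:sink}, $F$ has an edge $f$ such that $D_F(f)=\emptyset$ and $\mo{F-f}$ is a DAG model with $g \leq \mo{F-f}$. We show that $f \in M$. Since $F$ and $L$ have the same components with the same parents, $D_L(f)=\emptyset$. Since $g$ satisfies $(f,\emptyset)$, we have $g \leq \mo{L-f}$ by (\ref{eq:label}). It remains to see that $\mo{L-f}$ is a DAG model. If $f$ belongs to a component $C' \neq C$, then this holds because $\overline{C'}-f$ is chordal.

Let $f$ belong to $C$. By (F7), $f$ lies in only one clique of $\overline{C}-S$. A clique of $\overline{C}$ other than $Q$ contains no edge in $S$, so it is a clique of $\overline{C}-S$. Thus, if $f$ lay in two cliques of $\overline{C}$, then these would be $Q$ and some $Q'$, and $Q'$ would be the only clique of $\overline{C}-S$ that contains $f$. The set $f \cup e' \subseteq Q$ would be complete in $\overline{C}-S$, since $f \notin S$ and no edge in $S$ meets $e'$. So $e'$ would lie in both $Q$ and $Q'$, which is a contradiction. Therefore, $f \in M$ by (F7).

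\item[Step 4] If $f$ does not belong to $C$ or does not lie in $Q$, then $e \approx f \approx e'$ by ($*$). Otherwise, $f$ meets $e'$ by the maximality of $S$ and, thus, $f \approx e'$ by ($*$). If $f$ meets $e$, then $e \approx f$ by ($*$). If it does not, then some edge $s \in S$ meets both $e$ and $f$ because, otherwise, $e \cup f$ would induce a chordless cycle of length four in the chordal graph $\overline{C}-(S \cup \{f\})$. Then, $e \approx s \approx f$ by ($*$). In all cases, $e \approx e'$.

\end{description}

\end{description}
\end{proof}

\begin{thm}\label{the:flips}
Any two Meek sequences in $\DG$ between the same two DAG models are connected by flips within $\DG$.
\end{thm}

\begin{proof}
Let the two models be $g<h$, and use induction on $|h|-|g|$. The result is trivial if $|h|-|g| \leq 2$. Otherwise, all the sequences through a given $x \in (g,h)$ are connected by flips, by the induction hypothesis for $[g,x]$ and $[x,h]$. Any two comparable elements of $(g,h)$ lie on a common sequence. The result now follows from Lemma \ref{lem:connected}.
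\end{proof}

Lemma \ref{lem:connected} is the part of the Cohen--Macaulay property that concerns homology in degree zero. Our last result shows that the property fails for $\DG$ already in degree one.

\begin{thm}\label{the:hole}
If $|V| \geq 4$, then $\DG$ has an open interval whose order complex has dimension two and non-zero first homology over every field. Thus, $\DG$ is neither Cohen--Macaulay nor shellable.
\end{thm}

\begin{proof}
Take four nodes $U$, $W$, $X$ and $Y$, and leave the rest isolated. Let $H_1$ have the edge $X \rightarrow Y$ and the four directed edges from $\{U,W\}$ to $\{X,Y\}$. Let $H_2$ be the same graph with $X \leftarrow Y$ instead. Let $h=\mo{H_1}=\mo{H_2}$, and let $g$ be the model whose only adjacent pair is $\{X,Y\}$. For $S \subseteq E(g,h)$, let $x_i(S)$ be the model of the subgraph of $H_i$ that has the edge $\{X,Y\}$ and the edges in $S$.

We first show that these are all the DAG models in $[g,h]$. Let $F$ be a DAG whose model is in $[g,h]$. Since $U \ci_F W | \emptyset$, the smallest ancestral sets that contain $U$ and $W$, respectively, are disjoint and have no edge between them. Since $X$ and $Y$ are adjacent, one of these sets is a singleton, say that of $W$. The set of $U$ is contained in $\{U,X,Y\}$. It induces no complex, because this would have to be $X \rightarrow U \leftarrow Y$. So, by Lemma \ref{lem:gluing}, we can replace the DAG that it induces with an equivalent one in which $U$ has no parents. The result is a subgraph of $H_1$ or $H_2$.

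Let $S_U$ and $S_W$ consist of the two pairs in $E(g,h)$ that contain $U$ and $W$, respectively. Call $S$ odd if it has exactly one pair from $S_U$ or exactly one pair from $S_W$. Say the former. Then, $\{U,X,Y\}$ induces a complex in exactly one of $x_1(S)$ and $x_2(S)$. So these two models differ. Moreover, by (F4), $x_1(S)$ is not comparable with any $x_2(S')$ such that $S' \cap S_U=S \cap S_U$, and likewise with the indices exchanged.

The order complex of $(g,h)$ in $\DG$ is a union of triangles. Let $\Delta_i$ be the subcomplex induced by the models $x_i(S)$ with $S$ odd. Let $\Delta_U$ be the union of the triangles that contain $x_1(S_U)=x_2(S_U)$, and define $\Delta_W$ likewise. Any other triangle has a middle vertex $x_i(S)$ where $S$ has one pair from $S_U$ and one from $S_W$. Each of its other two vertices agrees with $S$ on $S_U$ or on $S_W$. So the triangle lies in $\Delta_i$ by the previous paragraph. Thus, the four subcomplexes cover the order complex.

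Each of them is connected: $\Delta_U$ and $\Delta_W$ are cones and, in $\Delta_i$, every vertex is above or equal to some $x_i(\{e\})$, while $x_i(\{e\})$ and $x_i(\{e'\})$ are both below $x_i(\{e,e'\})$ for all $e \in S_U$ and $e' \in S_W$. Moreover, $\Delta_1$ and $\Delta_2$ are disjoint, $\Delta_U$ and $\Delta_W$ are disjoint, and each of the former two meets each of the latter two. Let $\Gamma=\Delta_1 \cup \Delta_2$ and $\Gamma'=\Delta_U \cup \Delta_W$. Then, $\Gamma$ and $\Gamma'$ have two connected components each, $\Gamma \cap \Gamma'$ has at least four, and $\Gamma \cup \Gamma'$ is connected. By the Mayer--Vietoris sequence, the first Betti number of $\Gamma \cup \Gamma'$ is at least $4-(2+2)+1=1$.
\end{proof}

In $\CG$, the same interval also contains the models of $U \rightarrow X - Y \leftarrow W$ and $W \rightarrow X - Y \leftarrow U$, and the hole disappears. By Theorem \ref{the:mobius}, its order complex is homotopy equivalent to a wedge of three spheres of dimension two, one for each of the edges $X \rightarrow Y$, $X \leftarrow Y$ and $X - Y$.

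\end{document}
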